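# Non-Ginibre edge statistics of weighted directed random graphs just below the localization threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metz and Neri found that the inverse participation ratio at the boundary of the spectrum of a weighted directed random graph diverges when the mean degree $c$ falls below $c_{\rm b}=\langle J^4\rangle/\langle J^2\rangle^2$. We determine the local eigenvalue statistics below this threshold. We consider directed Erdős–Rényi graphs whose real weights $J$ have a bounded density and finite moments, with $c$ fixed in an explicit, nonempty interval $(c_{\rm f},c_{\rm b})$. We prove that, near each non-real boundary point, the eigenvalues converge on the scale $n^{-(1-1/\kappa)}$ to an explicit mixture of determinantal processes. Here $\kappa\in(1,2)$, and $2\kappa$ is the order at which the moments of the predicted eigenvector distribution diverge. Up to a dilation the limit depends only on $\kappa$, and it differs from the Ginibre edge process.

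---

***Introduction.*** The stability of a large network of neurons or species is controlled by the eigenvalues at the edge of the spectrum of a sparse, directed interaction matrix. Metz and Neri [1] studied the corresponding eigenvectors with the cavity method. They found a localization transition driven by the weights: the inverse participation ratio (IPR) is infinite below a critical mean degree $c_{\rm b}$.

In Hermitian disordered systems, localization comes with a breakdown of random matrix statistics for the eigenvalues. The divergence of a single moment of the eigenvector does not show that anything similar happens in directed graphs. One would like to know whether the eigenvalues notice it and, if they do, what their statistics are.

For dense matrices with independent entries, the edge eigenvalues have Ginibre statistics on the scale $n^{-1/2}$ [2]. The same holds for directed Erdős–Rényi graphs whose mean degree grows like a small power of $n$ [3]. For unweighted graphs of fixed mean degree, recent work gives the limiting spectral distribution [4, 5] and the position of its edge [6]. These last results concern the macroscopic scale, and none of the works cited covers local statistics for $c<c_{\rm b}$.

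In this Letter, we prove that just below $c_{\rm b}$ the edge belongs to a different family of universality classes. The eigenvalues still repel each other. However, their spacing is a power of $n$ larger than $n^{-1/2}$, and their correlation kernel remains random as $n\to\infty$. This happens already for Gaussian weights.

***Model set-up.*** Let $\mathbf A$ be the $n\times n$ matrix with zero diagonal and
$$A_{ij}=J_{ij}C_{ij},\qquad i\ne j.\tag{1}$$
All variables are independent, and $C_{ij}$ is Bernoulli with mean $c/n$. The weights are real, with a bounded density $p_J$ all of whose moments are finite. Their mean is arbitrary. Put $\hat J^2=J^2/\langle J^2\rangle$ and
$$\phi(s)=c^{1-s}\langle |\hat J|^{2s}\rangle .\tag{2}$$
We assume that
$$c_{\rm f}:=e^{\langle \hat J^2\log \hat J^2\rangle}<c<c_{\rm b}:=\langle\hat J^4\rangle .\tag{3}$$
Jensen's inequality gives $1<c_{\rm f}<c_{\rm b}$. The function $\phi$ is strictly convex with $\phi(1)=1$, and (3) says that $\phi'(1)<0$ and $\phi(2)>1$. Hence there is a unique $\kappa\in(1,2)$ with $\phi(\kappa)=1$.

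***Tail of the eigenvector distribution.*** Let $\lambda_{\rm b}\notin\mathbb R$ satisfy $|\lambda_{\rm b}|^2=c\langle J^2\rangle$. The cavity equation for the eigenvector components at $\lambda_{\rm b}$, Eq. (7) of [1], is solved by $\sqrt W$ times an independent complex Gaussian variable, where
$$W\overset{d}{=}\frac1c\sum_{l=1}^{{\rm Poisson}(c)}\hat J_l^2W_l,\qquad W\ge0,\quad \langle W\rangle=1.\tag{4}$$
Equation (4) has a unique solution with a finite moment of some order above one. Its moments diverge at order $\kappa$ [7, 8], which is why the IPR $2\langle W^2\rangle$ is infinite. The strength of the divergence defines the constant
$$B=\frac1{\phi'(\kappa)}\Big[\lim_{s\uparrow\kappa}(1-\phi(s))\langle W^s\rangle\Big]^2\in(0,\infty).\tag{5}$$
The cavity method motivates these definitions but is not used in the proofs.

***Eigenvalue statistics at the boundary.*** Let $\theta_1>\theta_2>\cdots$ be a Poisson process on $(0,\infty)$ with intensity $B\theta^{-1-\kappa}d\theta$. Its compensated sum
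$$\chi=\lim_{u\downarrow0}\Big(\sum_{\theta_k>u}\theta_k-\frac{B\,u^{1-\kappa}}{\kappa-1}\Big)\tag{6}$$
is a $\kappa$-stable variable. Given $\theta$, let $\omega$ be the density of $\chi+\sum_k\theta_k(E_k-1)$, where the $E_k$ are independent exponential variables of mean one. This is a Pólya frequency function [9]. For $\ell\ge0$,
$$\int e^{-\ell u}\omega(u)\,du=\frac1{\Phi(\ell)},\qquad \Phi(\ell)=e^{\chi\ell}\prod_k(1+\theta_k\ell)e^{-\theta_k\ell}.\tag{7}$$
Define a kernel with respect to Lebesgue measure on $\mathbb C$ by
$$\mathcal K(\zeta,\zeta')=\frac1\pi\sqrt{\omega(2\,{\rm Re}\,\zeta)\,\omega(2\,{\rm Re}\,\zeta')}\int_0^\infty e^{-\ell(\zeta+\bar\zeta')}\,\Phi(\ell)\,d\ell .\tag{8}$$

**Theorem.** *Consider the model (1), with $c$ fixed and satisfying (3). Fix $\lambda_{\rm b}\notin\mathbb R$ with $|\lambda_{\rm b}|^2=c\langle J^2\rangle$. As $n\to\infty$, the process of points*
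$$\zeta_j=n^{1-1/\kappa}\Big(\frac{\lambda_j(\mathbf A)}{\lambda_{\rm b}}-1\Big)\tag{9}$$
*converges in distribution in the vague topology. Conditionally on $\theta$, the limit is the determinantal process with kernel $\mathcal K$.*

***The universality classes.*** Changing $B$ dilates the limit. Apart from this dilation, $c$ and $p_J$ enter only through $\kappa$. For centered Gaussian weights, (3) reads $2.074\ldots<c<3$, and every $\kappa\in(1,2)$ occurs. For instance, $c=8/\pi$ gives $\kappa=3/2$ and the scale $n^{-1/3}$.

The Ginibre edge kernel has the form (8) with Gaussian $\omega$. The following statement separates the two cases.

**Corollary.** *For the limit process, let $\mathcal N(u)$ be the number of points with ${\rm Re}\,\zeta>-u$ per unit length of the imaginary axis, averaged at fixed $\theta$. Almost surely,*
$$\mathcal N(u)\sim\frac1{2\pi}\Big(\frac{2|\sin\pi\kappa|}{\pi B}\,u\Big)^{1/(\kappa-1)},\qquad u\to\infty .\tag{10}$$
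*In particular, the limit is not a mixture of shifted or dilated Ginibre edge processes, and different values of $\kappa$ give different classes.*

***Method.*** We insert the links one at a time and follow the resolvent at $\lambda_{\rm b}$. A few links join a large column of the resolvent to a large row. We call them hubs. Each hub creates a singular value of the resolvent that persists, and the hub sizes converge to the $\theta_k$. We stop just before the spectrum reaches $\lambda_{\rm b}$ and replace the remaining links by a Gaussian matrix. The resulting model can be solved.

This plan is borrowed from the theory of critical random graphs, where heavy tails also produce new classes [10–12]. Henheik and Knowles [13] insert links to study Hermitian resolvents at diverging mean degree. We also use second moments of characteristic polynomials, as in [14], and the relation between the Schur and QR decompositions developed by Kieburg and Kösters [15]. The proofs are in the Supplemental Material.

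***Conclusions.*** In the range (3), the heavy tail that makes the IPR infinite also determines the scale and the law of the edge eigenvalues. The theorem does not cover $c\le c_{\rm f}$, $c\ge c_{\rm b}$, the two real boundary points, or non-Poisson degrees. It also makes no statement about individual eigenvectors. We expect, but have not proved, that the kernels (8) also describe outdegree distributions with power-law tails and infinite variance.

### References

[1] F. L. Metz and I. Neri, *Localization and universality of eigenvectors in directed random graphs*, arXiv:2007.13672.

[2] G. Cipolloni, L. Erdős and D. Schröder, *Edge universality for non-Hermitian random matrices*, Probab. Theory Relat. Fields 179 (2021).

[3] Y. He, *Edge universality of sparse Erdős–Rényi digraphs*, arXiv:2304.04723.

[4] A. Sah, J. Sahasrabudhe and M. Sawhney, *The limiting spectral law for sparse iid matrices*, arXiv:2310.17635.

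[5] Y. He and J. Huang, *The oriented Kesten–McKay law for random regular digraphs*, arXiv:2609.05297.

[6] S. Coste and Y. Zhu, *The spectral edge of sparse directed Erdős–Rényi graphs*, arXiv:2609.18369.

[7] Q. Liu, *On generalized multiplicative cascades*, Stochastic Process. Appl. 86 (2000).

[8] C. M. Goldie, *Implicit renewal theory and tails of solutions of random equations*, Ann. Appl. Probab. 1 (1991).

[9] I. J. Schoenberg, *On Pólya frequency functions I*, J. Analyse Math. 1 (1951).

[10] D. Aldous and V. Limic, *The entrance boundary of the multiplicative coalescent*, Electron. J. Probab. 3 (1998).

[11] S. Bhamidi, R. van der Hofstad and J. van Leeuwaarden, *Novel scaling limits for critical inhomogeneous random graphs*, Ann. Probab. 40 (2012).

[12] S. Bhamidi, N. Broutin, S. Sen and X. Wang, *Scaling limits of random graph models at criticality*, arXiv:1411.3417.

[13] J. Henheik and A. Knowles, *Bernoulli flow for Erdős–Rényi graphs*, arXiv:2609.15566.

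[14] C. Bordenave, D. Chafaï and D. García-Zelada, *Convergence of the spectral radius of a random matrix through its characteristic polynomial*, Probab. Theory Relat. Fields 182 (2022).

[15] M. Kieburg and H. Kösters, arXiv:1601.02586 and arXiv:1601.03724.

[16] V. V. Yurinskii, *On the error of the Gaussian approximation for convolutions*, Theory Probab. Appl. 22 (1977).

[17] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, Chapter VIII.

---

# Supplemental material

## S1. INTRODUCTION

Section S2 treats a weighted tree. Section S3 finds the zeros of $\det(1-Q(\zeta)X)$ for deterministic $Q$ and random $X$. Section S4 controls the resolvent of the growing graph, and Sec. S5 combines these results.

We scale the weights so that $c\langle J^2\rangle=1$. Then $|\lambda_{\rm b}|=1$, $\phi(s)=c\langle|J|^{2s}\rangle$, and $\phi<1$ on $(1,\kappa)$. We write
$$\delta_*=n^{1/\kappa-1},\qquad \lambda(\zeta)=\lambda_{\rm b}(1+\delta_*\zeta),\qquad L=n^\alpha,\qquad \Upsilon(x)=e^{-x}-1+x,$$
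where $\alpha>0$ is a small constant fixed in Proposition 6. Time is $t\in[0,1]$, and $\delta=1-t$.

The letters $C$ and $\beta$ denote large and small positive constants that may change from line to line. The notation $x\lesssim y$, or $x=\tilde O(y)$, means $|x|\le(\log n)^Cy$. "Whp" means with probability tending to one. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$.

For a compensated sum $\mathcal M$ of jumps $x$ with rate $\nu$, and $1<p\le2$, we use the Burkholder inequality $\mathbb E\sup|\mathcal M|^p\le C\,\mathbb E\int\nu(|x|^p)\,dt$. Pointwise estimates in $\zeta$ are made uniform as follows.

**Lemma 1.** *Let $F_n$ be random analytic functions on $|\zeta|\le2R$, with values in normed spaces. Suppose that $\sup\|F_n\|\le n^C$ whp, and that $\|F_n(\zeta)\|\le n^{a+o(1)}$ whp for each fixed $\zeta$. Then $\sup_{|\zeta|\le R}\|F_n\|\le n^{a+o(1)}$ whp. The same holds in two variables.*

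*Proof.* By Fubini's theorem, whp the pointwise bound fails on only a fraction $o(1)$ of the circle $|\zeta|=2R$, or of the corresponding torus. Bound the subharmonic function $\log\|F_n\|$ by its Poisson integral. ∎

## S2. THE WEIGHTED TREE

Give each vertex children indexed by a Poisson process of pairs $(t_l,J_l)$ with intensity $c\,dt\,p_J(J)\,dJ$. At time $t<1$, keep the links with $t_l\le t$. The weight of a path is the product of its factors $J^2$.

Let $g_t$ be the mean measure of the weights of all paths from the root, including the trivial path. Let $W_t$ be $\delta$ times their total weight, and let $w_t$ be its law. Then $\mathbb EW_t=1$.

For measures on $[0,\infty)$, let $\mu\star\mu'$ be the image of $c\,p_J\otimes\mu\otimes\mu'$ under $(J,y,y')\mapsto J^2yy'$. Writing $\mu(f)$ for integrals, we have $g_t(y^s)=(1-t\phi(s))^{-1}$ for $1\le s\le\kappa$, and $\partial_tg_t=g_t\star g_t$. Define
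$$V_\mu(v)=\mu(f_v),\qquad f_v(y)=\xi^{-\kappa}\Upsilon(\xi y),\qquad \xi=v\,n^{-1/\kappa}.\tag{S1}$$
Then $|d\log V_\mu/d\log v|\le1$. For $1<s<2$,
$$\int_0^\infty V_\mu\,\xi^{\kappa-s}\frac{dv}v=\Gamma(-s)\,\mu(y^s),\qquad V_{\mu\star\mu'}(v)=\int V_{\mu'}(vy)\,\tilde\mu(dy).\tag{S2}$$
Here $\tilde\mu$ is the image of $c\,(J^2y)^\kappa p_J\otimes\mu$ under $(J,y)\mapsto J^2y$. Its mass is $\mu(y^\kappa)$.

**Lemma 2.**

*(a) $V_{w_t}\le V_{g_t}$, so $\mathbb EW_t^s\le(1-t\phi(s))^{-1}$ for $1<s\le\kappa$. Moreover, $W_t\to W$ in law as $t\to1$.*

*(b) For $\xi\le1$, we have $V_{g_t}\le C\xi^{\beta\delta}$ and $V_{g_t\star g_t}\le C\log(e/\xi)\,\xi^{\beta\delta}$. If $\delta=1/\log n$ and $1/n\le\xi\le1$, then $V_{w_t}\ge\beta$.*

*(c) The limit in (5) exists and is positive. For fixed $v$, $\int_0^1V_{w_t\star w_t}(v)\,dt\to B\,\Gamma(-\kappa)$.*

*Proof.* We use a renewal argument in the manner of [8]. Put $U_t(\xi)=\mathbb E\Upsilon(\xi W_t)$, $\psi_t(\xi)=-\log\mathbb Ee^{-\xi W_t}$ and $\mathcal TU(\xi)=c\langle U(\xi J^2)\rangle$. The recursion $W_t=\delta+\sum_lJ_l^2W_t^{(l)}$ gives $\psi_t=\xi-t\mathcal TU_t$. Equivalently,
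$$U_t=t\mathcal TU_t+F_t,\qquad F_t=\Upsilon\circ\psi_t,\qquad 0<F_t\le\Upsilon .$$
Since $U_t\le\xi$, iteration yields $U_t=\sum_rt^r\mathcal T^rF_t$. The same series with $\Upsilon$ in place of $F_t$ equals $\xi^\kappa V_{g_t}$, which proves the inequalities in (a). Limit points of $W_t$ therefore solve (4) and have finite moments of order $p\in(1,\kappa)$. Such a solution is unique, because (4) contracts $\sup_\xi|U-U'|/\xi^p$ by the factor $\phi(p)$.

Let $S_r$ be the random walk whose steps have the law of $\log J^2$ under the probability $c|J|^{2\kappa}p_J$. It is non-lattice, has drift $\phi'(\kappa)>0$, and has small exponential moments. For $h(x)=x^{-\kappa}F(x)$ we have
$$\xi^{-\kappa}\mathcal T^rF(\xi)=\mathbb Eh(\xi e^{S_r}).$$
If $|F|\le C\Upsilon$, then $h$ decays exponentially in $|\log x|$. By Chernoff's bound, the indices $r$ outside $[\beta\log(1/\xi),C\log(e/\xi)]$ contribute $O(\xi^\beta)$ to the sum over $r$, even with an extra factor $r$. The renewal measure of a unit interval is bounded, and it tends to $1/\phi'(\kappa)$ at $+\infty$. This gives (b).

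For (c), define
$$F_t^{(2)}(\xi)=\mathbb EF_t(\xi W_t)-tc\,\mathbb EF_t(\xi J^2W_t).$$
Iterating as before,
$$\xi^\kappa V_{w_t\star w_t}=\sum_{r\ge1}r\,t^{r-1}\mathcal T^rF_t^{(2)}.$$
The function $u(x)=F_t(x)/x$ is bounded and Lipschitz, uniformly in $t$, and $u(0)=0$. With $W_t'$ an independent copy of $W_t$, the Mecke formula gives
$$\frac{F^{(2)}_t(\xi)}\xi=\delta\,\mathbb Eu(\xi W_t)+tc\,\mathbb E\Big[J^2W_t'\big(u(\xi W_t+\xi J^2W_t')-u(\xi J^2W_t')\big)\Big].$$
Hence $|F_t^{(2)}|\le C\min(\xi,\xi^2)$. By (a), $\int_0^1rt^{r-1}F_t^{(2)}dt\to F_1^{(2)}$ locally uniformly as $r\to\infty$. The key renewal theorem now shows that
$$\int_0^1V_{w_t\star w_t}\,dt\ \to\ \frac1{\phi'(\kappa)}\int_0^\infty F_1^{(2)}(\xi)\,\xi^{-\kappa-1}d\xi .$$
For $1<s<\kappa$, put $\mathcal C_s=(1-\phi(s))\mathbb EW^s$. Then $\int F_1\xi^{-s-1}d\xi=\Gamma(-s)\mathcal C_s$ and $\int F_1^{(2)}\xi^{-s-1}d\xi=\Gamma(-s)\mathcal C_s^2$. Both integrals converge as $s\uparrow\kappa$, and the first limit is positive. ∎

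## S3. ZEROS OF RANDOM DETERMINANTS

### A. Second moments

A sequence of square matrices $Q$, with a parameter $L\to\infty$, has *type* $(\chi,\theta)$ if

- $L(\|Q\|_2^2-1)\to\chi$, and
- the ordered eigenvalues of $LQQ^*$ converge in $\ell^2$ to $\theta$, where $\sum_k\theta_k=\infty$.

The $\ell^2$ convergence is equivalent to convergence of all power sums of order at least two. Put $\pi_k(Q)=k!\,e_k(QQ^*)$, where $e_k$ is the $k$th elementary symmetric function of the eigenvalues.

Let $X$ have independent centered entries of variance one. Its minors are orthogonal in $L^2$, so the Cauchy–Binet formula gives $\mathbb E|\det(1-QX)|^2=\sum_l\pi_l(Q)$. Apply this to $\sqrt tX+\sqrt sX'$, with $X'$ independent, and compare powers of $s$:
$$\mathbb E\Big[|\det(1-\sqrt t\,QX)|^2\,\pi_k\big((1-\sqrt t\,QX)^{-1}Q\big)\Big]=\sum_l\binom lk t^{l-k}\pi_l(Q).\tag{S3}$$
Where the determinant vanishes, the integrand is defined by continuity.

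**Lemma 3.** *Suppose that $Q$ has a type. For every $m$, eventually $\pi_k(Q)\le C_me^{-mk/L}$ for all $k$. If $\|Q'-Q\|_2\le1/L$, then*
$$\mathbb E|\det(1-Q'X)|^2\le CL,\qquad \mathbb E|\det(1-Q'X)-\det(1-QX)|^2\le CL^3\|Q'-Q\|_2^2 .$$

*Proof.* For $y=\ell L$,
$$\sum_ke^{-y}\frac{y^k}{k!}\pi_k=e^{-y}\det(1+yQQ^*)\to\Phi(\ell).$$
The ratio $\pi_k/\pi_1^k$ is nonincreasing, so $\pi_{\lceil y\rceil}\le Ce^{C\ell}\Phi(\ell)$. Since $\sum\theta_k=\infty$, we have $\ell^{-1}\log\Phi(\ell)\to-\infty$. Fix a large $\ell$. By Newton's inequalities $\pi_k$ is log-concave, which gives the bound for $k\ge y$. For $k<y$, use $\pi_k\le\pi_1^k$.

Any sequence $Q'$ as in the statement has a type along subsequences, so the second moment bound is uniform. The last claim is the Schwarz lemma for the $L^2$-valued function $w\mapsto\det(1-(Q+w(Q'-Q))X)$. ∎

### B. The Gaussian model

In this subsection and the next, $X$ is a complex Ginibre matrix with entries of variance one.

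**Proposition 4.** *If $Q$ has type $(\chi,\theta)$, the zeros of $\det(1-e^{-\zeta/L}QX)$ converge to the determinantal process with kernel (8).*

*Proof.* By unitary invariance we may take $Q=D$ diagonal, positive and of size $m$. The eigenvalues of $DX$ have the law of those of $UDX$, where $U$ is Haar unitary.

Let $h(z_1,\dots,z_m)$ be the integral of the density of $UDX$ over upper triangular matrices with diagonal $z$. It depends only on the moduli $|z_k|$. By the Schur decomposition, the randomly ordered eigenvalues have density proportional to $h\prod_{k<l}|z_k-z_l|^2$. In particular, $h$ is symmetric.

Let $\rho_k$ be the distance from the $k$th column of $DX$ to the span of the earlier columns. Let $\mu_k$ be $\rho_k$ times an independent uniform phase. By the QR decomposition, $\mu$ has density proportional to $h\prod_k|\mu_k|^{2(m-k)}$; see [15] for both decompositions.

Expanding one Vandermonde determinant shows that $\mathbb EF(z)=\mathbb E[F(\mu)\det(\mu_k^{k-l})_{k,l\le m}]$ for symmetric $F$. Averaging over the phase of $\mu_k$ turns row $k$ into a unit row. Summing over distinct indices, we obtain
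$$\mathbb E\sum_{k_1,\dots,k_r}f(z_{k_1},\dots,z_{k_r})=\sum_{k_1,\dots,k_r}\mathbb E\Big[f(\mu_{k_1},\dots,\mu_{k_r})\det\big(\mu_{k_a}^{k_a-k_b}\big)_{a,b\le r}\Big].\tag{S4}$$
The symmetry of $h$ also gives $\mathbb E\rho_k^{2k}=\mathbb E\prod_{l\le k}\rho_l^2=\pi_k(D)$. Writing $\mu_k=e^{\zeta_k/L}$, we get
$$\mathbb P({\rm Re}\,\zeta_k\ge-R)\le e^{2Rk/L}\pi_k(D).\tag{S5}$$

Next we find the law of $\rho_k$ when $k/L\to\ell$. If $x_k$ are the columns of $X$, then
$$\rho_k^2=x_k^*N_kx_k,\qquad N_1=D^2,\qquad N_{k+1}=N_k-\rho_k^{-2}N_kx_kx_k^*N_k .$$
Since $0\le N_k\le D^2$, we have $\|N_k\|_2\le C/L$. Gaussian tail bounds give, whp for all $k\le CL$, that $\|N_kx_k\|^2\lesssim L^{-2}$ and $|\rho_k^2-{\rm tr}N_k|\lesssim L^{-1}$. By induction, $|\rho_k^2-1|\lesssim L^{-1}$.

Thus $N_{k+1}-N_k+N_k^2$ is a martingale difference plus an error of trace norm $\tilde O(L^{-3})$. The Hilbert–Schmidt norm and the trace of the martingale difference are $O(L^{-2})$ in mean square. By Gronwall's inequality, $N_k-D^2(1+kD^2)^{-1}$ is $o(1/L)$ in probability in Hilbert–Schmidt norm. Summing the traces of the increments shows that its trace is $o(1/L)$ too.

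Consequently, given $x_1,\dots,x_{k-1}$, the variable $2\,{\rm Re}\,\zeta_k$ converges in law to
$$\chi+\sum_i\Big(\frac{\theta_iE_i}{1+\ell\theta_i}-\theta_i\Big),\tag{S6}$$
whose density is $\Phi(\ell)e^{-\ell u}\omega(u)$. This law is deterministic, so variables with distinct indices are asymptotically independent. The density of ${\rm Im}\,\zeta_k$ is $1/(2\pi L)$.

Take $f$ continuous and compactly supported in the variables $\zeta$. The determinant in (S4) is then at most $C\exp(C\max_ak_a/L)$. By (S5) and Lemma 3, dominated convergence applies to the Riemann sum. The limiting correlation function is
$$\int_{\mathbb R_+^r}\prod_a\frac{\Phi(\ell_a)e^{-\ell_a(\zeta_a+\bar\zeta_a)}\omega(2\,{\rm Re}\,\zeta_a)}\pi\,\det\big(e^{\zeta_a(\ell_a-\ell_b)}\big)\,d^r\ell=\det\mathcal K(\zeta_a,\zeta_b).$$
By Hadamard's inequality, these correlation functions determine the law. ∎

### C. Stability under changes of $Q$

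**Proposition 5.** *Suppose that $Q$ has a type and that*
$$L\|Q'-Q\|_2^2+L\,|{\rm tr}\,(Q'-Q)Q^*|\le L^{-\beta}.$$
*Then whp $|\det(1-QX)|=L^{o(1)}$, and $|\det(1-Q'X)-\det(1-QX)|\le L^{-\beta'}$ for some $\beta'>0$.*

*Proof.* Let $X_t$ be a complex matrix Brownian motion with $X_1=X$. Put $H=\sqrt L\,\delta\,(1-QX_t)^{-1}Q$ and $\gamma=1/(L\delta^2)$, and define $H'$ from $Q'$ in the same way. Itô's formula gives
$$dH=\sqrt\gamma\,H\,dX_t\,H-H\,dt/\delta,\qquad d\log\det(1-QX_t)=-\sqrt\gamma\,{\rm tr}(H\,dX_t).$$
We run the process until $\delta=L'/L$, where $L'=\log L$. Then $\int\gamma\,dt\le1/L'$.

The quantity $Y(H,H')={\rm tr}\,HH'^*-L\delta$ has drift $\gamma Y^2$. Stop if one of the $Y$'s, ${\rm tr}(HH^*)^2$ or ${\rm tr}(H'H'^*)^2$ moves by one. Until then, all these quantities and all ${\rm tr}(HH^*)^k$ with $k\ge2$ have drift and bracket rate $O(\gamma)$. Indeed, the only larger terms in the drift of ${\rm tr}(HH^*)^k$ combine to
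$$2k\big(\gamma\|H\|_2^2-1/\delta\big){\rm tr}(HH^*)^k=2k\gamma\,Y(H,H)\,{\rm tr}(HH^*)^k.$$
So whp there is no stop. In probability, the final matrix $H/\sqrt{L'}$ has the same type as $Q$, with parameter $L'$.

Let $U=\|H'-H\|_2^2$, $R={\rm tr}\,(H'-H)H^*$ and $y=Y(H,H)$. The drifts of $U$ and $R$ are
$$\gamma\big[2yU+(U+2\,{\rm Re}R)^2-2\,{\rm Re}(R^2)\big]\quad\text{and}\quad\gamma(2yR+R^2).$$
The bracket rate of $R$ is $O(\gamma U)$. By Gronwall's inequality, $\mathbb E(U+|R|^2)\le CL^{-\beta}$. The logarithm of the ratio of the two determinants has bracket $\int\gamma U\,dt$, so it is polynomially small. The logarithm of each determinant has bracket $O(\log L)$.

The remaining factors are $\det(1-HX''/\sqrt{L'})$ and the same expression with $H'$, where $X''$ is an independent Ginibre matrix. By Lemma 3 their difference is polynomially small in $L$. Rotation invariance and Jensen's formula give $\mathbb E\log|\det(1-HX''/\sqrt{L'})|\ge0$. Together with the second moment bound $CL'$, this shows that the logarithm is $O(\log L')$ in probability. ∎

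### D. Replacing a sparse matrix by a Gaussian one

Let $p=\min(\kappa,3/2)$. Now let $X$ be $n\times n$, with independent real centered entries of variance one and $\mathbb E|X_{ij}|^{2p}\le C(n/\delta_*)^{p-1}$.

**Proposition 6.** *Let $\alpha$ be small enough in terms of $\kappa$. Let $Q(\zeta)$ be analytic on each fixed disk for large $n$, and let $Q(0)$ have type $(\chi,\theta)$. Assume that, locally uniformly:*

- *(H1) $L\,{\rm tr}\,Q(\zeta)Q(\zeta')^*=L\|Q(0)\|_2^2-\zeta-\bar\zeta'+O(n^{-\beta})$.*
- *(H2) $\sum_j\|e_j^TQ\|^{2p}+\sum_i\|Qe_i\|^{2p}\le n^{1-p+o(1)}$.*
- *(H3) $\|Q(\zeta)^TQ(\zeta')\|_2^2\le\delta_*n^{o(1)}$.*
- *(H4) The $k$th singular value of $Q$ satisfies $\sigma_k^2\le CL\,k^{-1-(1-1/\kappa)/2}$.*

*Then the zeros of $\det(1-Q(\zeta)X)$ converge to the determinantal process with kernel (8).*

*Proof. Reduction of the rank.* Fix $R$, and take $d=\lceil C\log n\rceil$ equally spaced points $\zeta_a$ on $|\zeta|=2R$. By the discrete Cauchy formula, each $Q(\zeta)$ with $|\zeta|\le R$ is within $n^{-10}$ of a combination of the $Q(\zeta_a)$ with coefficients of modulus at most $2/d$.

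Let $\mathsf R=d^{-1}\sum_aQ(\zeta_a)Q(\zeta_a)^*$. Let the orthonormal columns of $U$ be the eigenvectors of $\mathsf R$ with eigenvalue at least $L^{-m}$. Define $V$ in the same way from $Q^*Q$. Each has $O(L^m)$ columns.

By (H4), the discarded eigenvalues sum to at most $drL^{-m}+CLr^{-(1-1/\kappa)/2}$ for any $r$. Take $r\approx L^{m/2}$, with $m$ large in terms of $\kappa$. Then $\bar Q=UU^*QVV^*$ satisfies $\|\bar Q-Q\|_2\le L^{-3}$ on $|\zeta|\le R$.

*Coupling.* The determinant $\det(1-\bar QX)$ depends only on $Z=V^*XU$, which is a sum of independent vectors indexed by $(i,j)$. Since $UU^*\le L^m\mathsf R$, and similarly for $V$, (H2) bounds the sum of their moments of order $2p$ by $L^C(n\delta_*)^{1-p}$. The covariance of $Z$ is the identity. By (H3), its pseudo-covariance has norm at most
$$\|U^TU\|_2\le L^m\big({\rm tr}\,\overline{\mathsf R}\,\mathsf R\big)^{1/2}\le L^C\delta_*^{1/2}.$$

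We use Yurinskii's coupling [16] in the following form. Suppose independent centered vectors in $\mathbb R^N$ have moments of order $2p\in(2,3]$ summing to $\eta\le1$. Then their sum is within Prokhorov distance $CN^C\eta^{1/4}$ of the Gaussian with the same covariance. This is Lindeberg's replacement applied to indicators mollified at scale $\eta^{1/4}$, and Strassen's theorem turns it into a coupling.

The exponents $C$ above do not depend on $\alpha$. For small $\alpha$ there is therefore a complex Ginibre matrix $X'$ with $\|V^*(X-X')U\|_2\le L^{-3}$ whp.

*Comparison at a point.* Put $g(\zeta)=\det(1-Q(\zeta)X)$ and $f(\zeta)=\det(1-e^{-\zeta/L}Q(0)X')$. By (H1), $Q(\zeta)$ has type $(\chi-2\,{\rm Re}\,\zeta,\theta)$. For fixed $\zeta$, consider the chain
$$g,\quad\det(1-\bar QX),\quad\det(1-\bar QX'),\quad\det(1-QX'),\quad f.$$
The first and third differences are $O(n^{-\beta})$ whp by Lemma 3. So is the fourth, by (H1) and Proposition 5, which also gives $|f(\zeta)|=n^{o(1)}$. Then (S3) with $k=1$ yields $\|(1-\bar QX')^{-1}\bar Q\|_2\le L^2$ whp. The second step therefore changes the determinant by a factor $1+O(1/L)$.

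*Zeros.* Lemma 3 gives polynomial bounds on $\sup|f|$ and $\sup|g|$. By Lemma 1, $|g-f|\le n^{-\beta}$ and $|f|\le n^{o(1)}$ uniformly on $|\zeta|\le R/2$.

By Proposition 4, the number of zeros of $f$ in $|\zeta|\le R/4$ is tight. Divide them out and apply Harnack's inequality to the logarithm of the modulus of the quotient, using $|f(0)|=n^{o(1)}$. This gives $|f|\ge n^{-o(1)}$ at all points of $|\zeta|\le R/8$ at distance at least $1/\log n$ from the zeros. Rouché's theorem matches the zeros of $g$ with those of $f$. Since $R$ is arbitrary, Proposition 4 completes the proof. ∎

## S4. THE RESOLVENT OF THE GROWING GRAPH

### A. The process

Let links arrive at each ordered pair $(i,j)$ at rate $c/n$, with independent weights, and let $A_t$ be the matrix of accumulated weights. Loops and repeated links are removed in Sec. S5. For $\lambda=\lambda(\zeta)$, put
$$\tilde A_t=A_t+\delta\,\frac{c\langle J\rangle}n\mathbf 1\mathbf 1^T,\qquad G=(\lambda-\tilde A_t)^{-1},\qquad D_t=\det(1-\tilde A_t/\lambda).$$
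Since $\lambda_{\rm b}\notin\mathbb R$, we have $G=\lambda^{-1}(1+O(1/n)\mathbf 1\mathbf 1^T)$ at time zero. We follow $G$ until $t_1=1-L\delta_*$.

Write $\nu(F)=\frac cn\sum_{i,j}\int p_J(J)F(i,j,J)\,dJ$ for the rate of arrivals. A link $(i,j,J)$ adds to $G$ the matrix
$$h_{kl}=\tau\,G_{ki}G_{jl},\qquad\tau=\frac J{1-JG_{ji}}.\tag{S7}$$
Between arrivals, $\dot G_{kl}=-\nu(JG_{ki}G_{jl})$.

We use two rates, $\gamma=\delta_*/\delta^2$ and $\varrho=(\gamma/\delta)^{1/2}$. They satisfy $\gamma\le\varrho$ and $\int_0^{t_1}\varrho\,dt\le2L^{-1/2}$. A prime on a matrix denotes a second parameter $\zeta'$. Define
$$H=\frac G{\sqrt{n\gamma}},\qquad\Theta=HH^*,\qquad P_k={\rm tr}\,\Theta^k,\qquad Y(\zeta,\zeta')={\rm tr}\,HH'^*-\frac\delta{\delta_*},$$
$$a_j=\delta\sum_l|G_{jl}|^2,\qquad b_i=\delta\sum_k|G_{ki}|^2,\qquad\vartheta=\frac{J^2a_jb_i}{n^{1/\kappa}}.$$
We call $\vartheta$ the size of the link.

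Let $\mu_G$, $\mu_a$ and $\mu_b$ put mass $1/n$ on each $|G_{kl}|^2$, each $a_j$ and each $b_i$, respectively. Their $\kappa$th moments are $q$, $m_a$ and $m_b$. Their tree counterparts, denoted $\mu^0$, are $g_t$, $w_t$ and $w_t$. Both $\mu_a$ and $\mu_b$ have mean $\bar a=1+Y(\zeta,\zeta)\delta_*/\delta$.

Fix a finite set of values of $\zeta$ containing $0$, and a large constant $K$. A link is *bad* if $\vartheta>K$ or $|1-JG_{ji}|<1/\log n$ for one of these values. Otherwise it is *good*. Let $T$ be the earliest of $t_1$, the arrival of a bad link, and the first failure of one of the bounds
$$\int_0^tq<C_0\log\log n,\qquad q,m_a,m_b<(\log n)^{C_1},\qquad|Y|<(\log n)^{2C_1},\qquad P_2<K^2.\tag{S8}$$
We freeze $G$ at $T$ and do not insert a bad link. Let $\nu_g$ be $\nu$ restricted to good links.

A time is *early* if $\delta\ge(\log n)^{-C_2}$, and *late* otherwise. At early times, powers of $\delta$ are absorbed in $\lesssim$. The constants $C_0,C_1,C_2$, and later $C_3$, are chosen in this order.

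Before $T$, we have $\|G\|^2\le Kn\gamma$, $\nu(|JG_{ji}|^2)\le2/\delta$ and $\nu(\vartheta^\kappa)=m_am_b$. Since $p_J$ is bounded and has all moments, the rate of links with $|1-JG_{ji}|<1/\log n$ is at most $Cq/\sqrt{\log n}$. Hence
$$\nu(\text{bad})+\nu_g(\vartheta^2)+\nu(\vartheta\,1_{\rm bad})\lesssim1 .$$
For good links, $|\tau|\lesssim|J|$ and $|\tau-J|\lesssim|J|\,|JG_{ji}|$.

The part of the jump of a smooth function of $G$ that is linear in $h$ has the form $\tau\ell_{ij}+\bar\tau\ell'_{ij}$. Put $\|\ell\|^2=\nu(J^2|\ell|^2+J^2|\ell'|^2)$. The motion between arrivals cancels $\nu(J\ell+J\ell')$. By Cauchy–Schwarz, the linear part and this motion together contribute
$$\text{a martingale of bracket rate}\lesssim\|\ell\|^2\quad\text{and a drift}\lesssim\|\ell\|\,\delta^{-1/2}.\tag{S9}$$
In particular, $\|\ell\|^2\lesssim\gamma$ produces a drift $\tilde O(\varrho)$.

The next lemma controls the difference between $\tau$ and $J$ in the nonlinear terms.

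**Lemma 7.** *Before $T$, and for each $i$,*
$$\nu_g(\vartheta\,|JG'_{ji}|)\le n^{-\beta}\delta^{-1/2},\qquad\frac cn\sum_j\big\langle|\tau|^2a_j1_{\rm good}\big\rangle\le1+\tilde O(\delta\varrho).\tag{S10}$$

*Proof.* Let $u=n^{1/(4\kappa)}$. The set $\{a_j,b_i\le u\}$ contributes at most $n^{-\beta}$ to $\nu(\vartheta^2)$. By Hölder's inequality, its complement contributes $\tilde O(u^{1-\kappa}/\delta)$ to $\nu(|JG'_{ji}|^2)$. Cauchy–Schwarz on each set gives the first bound.

For a good link, $|J|\sqrt{a_j}\le(Kn\delta_*/b_i)^{1/2}$. Replacing $\tau$ by $J$ in the second sum therefore costs
$$\lesssim\Big(\frac{n\delta_*}{b_i}\Big)^{1/2}\frac1n\sum_j|G_{ji}|\sqrt{a_j}\le C\Big(\frac{\delta_*}\delta\Big)^{1/2}=C\delta\varrho .$$
What remains is at most $\bar a$. ∎

Here and below, statements about rows also hold for columns, by transposition.

### B. Moments of order $\kappa$

**Lemma 8.** *Let $\mu\in\{\mu_G,\mu_a,\mu_b\}$, and let $f=f_v$ or $f=y^\kappa$. Before $T$, the drift of $\mu(f)$ is at most $\tilde O(1+\varrho)$. At early times it is at most $C\,(\mu_G\star\mu)(f)+n^{-\beta}$, where $C$ is absolute.*

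*Proof.* For entries, distinguish $|h|\le|z|$ from $|h|>|z|$ to get
$$f(|z+h|^2)\le f(|z|^2)+(\text{linear part})+16f(|h|^2)+C|z|^{2\kappa-2}|h|^2 .$$
For $1<p\le\kappa$, Hölder's inequality gives
$$\frac1n\sum_{k,l}\nu\big(|G_{kl}|^{2p-2}|JG_{ki}G_{jl}|^2\big)\le\frac{n^{1/p-1}}{\delta^2}\,\mu_G(y^p)^{1-1/p}\big(\mu_a(y^p)\mu_b(y^p)\big)^{1/p}.\tag{S11}$$
At $p=\kappa$ this is $\tilde O(\gamma)$. Cauchy–Schwarz in $(k,l)$ then gives $\|\ell\|^2\lesssim\gamma$.

For rows, $a_k$ jumps by $x_k+z_k$, where
$$x_k=|\tau G_{ki}|^2a_j,\qquad z_k=2\delta\,{\rm Re}\,\tau G_{ki}(GG^*)_{jk}.$$
The bound on $\|G\|$ gives $\nu_g(z_k^2)\lesssim\gamma a_k^2$, and in the same way $\|\ell\|^2\lesssim\gamma$. Distinguishing $|z|\le x$ from $|z|>x$,
$$f(a+x+z)\le f(a)+f'(a)(x+z)+4f(x)+Ca^{\kappa-2}z^2 .$$
By (S10), $\nu_g(x_k)\le a_k(1/\delta+\tilde O(\varrho))$. The term $a_k/\delta$ is cancelled by the derivative of the factor $\delta$ in $a_k$.

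Up to $\tilde O(\varrho)$, only the terms $f(|h|^2)$ and $f(x)$ remain. Their rate is $\tilde O(1)$. Links with $|JG_{ji}|\le1/2$ have $|\tau|\le2|J|$ and contribute at most $C(\mu_G\star\mu)(f)$. At early times each other good link contributes $\lesssim\vartheta^\kappa\lesssim\vartheta|JG_{ji}|$, and (S10) applies. ∎

For large $C_2$, it follows that $\mu(y^\kappa)\exp(-C\int q)$ has bounded expectation at $T$. Take $C_1=CC_0+2$. Then whp the second condition in (S8) does not cause the stop. We also take $C_2$ large enough that late times contribute $o(1)$ to $\int q$ and to $\int\nu(\vartheta^\kappa)$.

### C. Comparison with the tree

Put $\|V\|_\sigma=\int_0^\infty|V(v)|\,v^{\sigma}\,dv/v$.

**Lemma 9.** *There is $\sigma>0$ such that $\mathbb E\big[1_{t<T}\|V_\mu-V_{\mu^0}\|_\sigma\big]\lesssim1$ for each of the three measures, uniformly over early times.*

*Proof.* All times in this proof are early. Fix $v$ and $f=f_v$, and let $(1+\kappa)/2\le p<\kappa$. Then $f'\le\xi^{p-\kappa}y^{p-1}$ and $f''\le\xi^{p-\kappa}y^{p-2}$.

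Call a process *negligible* if the mean of its supremum is $\lesssim v^{p-\kappa}$ for every $p$ close enough to $\kappa$. An error of rate $\xi^{p-\kappa}n^{-\beta}$, with $\beta$ independent of $p$, is negligible. For entries and for rows we construct a process $\Delta_t(v)$ satisfying
$$|\Delta_t(v)|\le\int_0^t\!\!\int|\Delta_s(vy)|\,(\tilde\mu_G+\tilde g_s)(dy)\,ds+\text{negligible}.\tag{S12}$$

This suffices. Use $p=\kappa-\sigma/2$ for $v\le1$ and $p=\kappa-2\sigma$ for $v>1$. The last term then has mean norm $\tilde O(1)$. The kernel has norm at most $(\mu_G+g_s)(y^{\kappa-\sigma})\le q+C/\delta$, whose time integral is $O(\log\log n)$. Gronwall's inequality gives the claim.

In both cases we split a jump into its linear part, an error, and a *free part* $I$. When $\tau=J$, the free part satisfies
$$0\le I\lesssim v^{p-\kappa}(\vartheta+\vartheta^p).\tag{S13}$$
For a good link, replacing $\tau$ by $J$ changes $I$ by $\lesssim v^{p-\kappa}\vartheta|JG_{ji}|$. By (S10) and the bounds of Sec. S4 A, the sum of the free parts is $\int\nu(I)\,dt$ plus a negligible process.

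*Entries.* Take $\Delta=V_{\mu_G}-V_{g_t}$ and $I=n^{-1}\sum_{k,l}f(|h_{kl}|^2)$. Then (S13) holds and $\nu(I)=V_{\mu_G\star\mu_G}$. The error at an entry $z$ is at most
$$C\xi^{p-\kappa}\big(|z|^{2p-2}|h|^2+|z|^{p-1}|h|^{p+1}\big).$$
By (S11), Cauchy–Schwarz and (S9), the error and the linear part are negligible. So is $\Delta_0$. Since $\partial_tg_t=g_t\star g_t$, (S2) gives (S12).

*Rows.* Fix a target time $u$. At time $t\le u$, let $Z_1,\dots,Z_n$ be auxiliary independent copies of
$$1-u+\sum_{t<t_l\le u}J_l^2W_u^{(l)} .$$
They have mean $\delta$ and bounded $p$th moment. Put
$$\Xi_k=\sum_l|G_{kl}|^2Z_l,\qquad\Delta_t=\frac1n\sum_k\mathbb E_Zf(\Xi_k)-V_{w_u}(v).$$
At $t=0$ the $Z_l$ have law $w_u$, so $\Delta_0$ is negligible. At $t=u$ we have $\Xi_k=a_k$, so $\Delta_u=V_{\mu_a}-V_{w_u}$.

A link adds $x_k+z_k$ to $\Xi_k$. With $Z={\rm diag}(Z_l)$,
$$x_k=\sum_l|h_{kl}|^2Z_l,\qquad z_k=2\,{\rm Re}\,\tau G_{ki}(GZG^*)_{jk}.$$
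We first remove $z_k$. The bound on $f''$ gives
$$|f(\Xi+x+z)-f(\Xi+x)-f'(\Xi)z|\le C\xi^{p-\kappa}\big[\Xi^{p-2}z^2+(\Xi^{p-2}z^2)^{1/2}x^{p/2}\big].$$
Moreover $\nu_g(z_k^2)\lesssim a_k\Xi_kO$, where
$$O=\frac{\|GZG^*\|}n\lesssim\delta_*^{1/2}+\frac1n\sum_lb_lZ_l\,1\{Z_l>\delta_*^{-1/2}\}.$$
The last sum has mean $\tilde O(\delta_*^{(p-1)/2})$ and centered $L^p$ norm $\tilde O(n^{1/p-1})$. Hölder's inequality now gives
$$\frac1n\sum_k\nu_g\big(\mathbb E_Z\,\Xi_k^{p-2}z_k^2\big)\le n^{-\beta}.$$
Also $n^{-1}\sum_k\nu_g(\mathbb E_Zx_k^p)\lesssim1$. By Cauchy–Schwarz and (S9), this error and the linear part are negligible.

Next replace the $Z_l$ inside $x_k$ by independent copies, one at a time. For $r,y,y'\ge0$,
$$0\le f(r+y+y')-f(r+y)-f(r+y')+f(r)\le C\xi^{p-\kappa}y^{p-1}y' .$$
The replacement therefore costs at most $C\xi^{p-\kappa}\sum_l|G_{kl}|^{2p-2}|h_{kl}|^2$, which is negligible by (S11). The free part is
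$$I=\frac1n\sum_k\mathbb E_Z\big[f(\Xi_k+|\tau G_{ki}|^2\Xi'_j)-f(\Xi_k)\big],$$
where $\Xi'_j$ is an independent copy of $\Xi_j$. It satisfies (S13), because $\max_ka_k\lesssim n^{1/\kappa}$ and $\sum_kJ^2|G_{ki}|^2a_j=n^{1/\kappa}\vartheta/\delta$.

The time dependence of the law of $Z$ contributes $-\nu(I)$ with $W_u$ in place of $\Xi_j'$. Use the identity
$$\Upsilon(x+y)-\Upsilon(x)=e^{-x}\Upsilon(y)+(1-e^{-x})y .$$
The two contributions add up to
$$\frac1n\sum_{k,i}\mathbb E_Z[e^{-\xi\Xi_k}]\;c\Big\langle|JG_{ki}|^{2\kappa}\Delta_t\big(v|JG_{ki}|^2\big)\Big\rangle+\frac{\bar a-1}{n\delta}\sum_ka_k\,\mathbb E_Zf'(\Xi_k).$$
The second term is $\tilde O(\xi^{p-\kappa}\delta_*)$. This proves (S12). ∎

### D. The rate of large links

Lemma 9 says little when $v$ is of order one, that is, about the largest rows and entries. We now bound their influence. Put $\Lambda=(\log n)^{C_3}$.

**Lemma 10.** *For suitable $C_0$ and $C_3$, whp the first condition in (S8) does not cause the stop. For fixed $v$, with errors tending to zero in probability,*
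$$\int_0^T\nu(\Upsilon(v\vartheta))\,dt=v^\kappa\int_0^TV_{w_t\star w_t}(v)\,dt+o(1),\tag{S14}$$
$$\int_0^T\nu\big(\Upsilon(\vartheta);\ J^2\min(a_j,b_i)\le\Lambda\big)\,dt=o(1).\tag{S15}$$

*Proof.* Late times contribute $o(1)$, so consider early times. Put
$$\mathsf A=\int_{1/\Lambda}^\Lambda(V_{\mu_G}+V_{\mu_a}+V_{\mu_b})\frac{dv}v,\qquad r=\frac1{\delta+1/\log\Lambda}.$$
Let $\mathcal E$ denote nonnegative variables with $\mathbb E[1_{t<T}\mathcal E]\lesssim\Lambda^{-\beta}$, where the implied power of $\log n$ does not depend on $C_3$. We have three bounds:
$$\int_\Lambda^\infty|V_\mu-V_{\mu^0}|\frac{dv}v\le\mathcal E,\qquad\int_0^{1/\Lambda}V_\mu\frac{dv}v\le\mathcal E,\qquad(\tilde\mu+\tilde\mu^0)[0,\Lambda^2]\le Cr+\mathcal E.\tag{S16}$$
The first is Lemma 9. The second follows from $\Upsilon(x)\le x^2$, since $\mu$ is supported on $y\lesssim n^{1/\kappa}$.

For the third, take $s=\kappa-1/\log\Lambda$. Then $\tilde\mu[0,\Lambda^2]\le e^2\mu(y^s)$, and likewise for $\mu^0$. Lemma 2(a) gives $\mu^0(y^s)\le Cr$, while (S2) gives
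$$\mu(y^s)\le\mu^0(y^s)+Cn^{-(\kappa-s)/\kappa}\big(\mu(y^\kappa)+\|V_\mu-V_{\mu^0}\|_\sigma\big).$$
The prefactor is smaller than every negative power of $\log n$.

Now replace the factors of a convolution by their tree counterparts, one at a time, using (S2). Split the integral according to whether $vy\ge\Lambda$. If $v\ge1/\Lambda$ and $vy<\Lambda$, then $y\le\Lambda^2$. Hence (S16) and Lemma 2(b) give
$$\int_{1/\Lambda}^\Lambda|V_{\mu\star\mu'}-V_{\mu^0\star\mu'^0}|\frac{dv}v\le Cr\big(\mathsf A+n^{-\beta\delta}\log\Lambda\big)+\mathcal E.\tag{S17}$$
By Lemmas 8 and 2(b), the drift of $\mathsf A$ is at most
$$Cr\mathsf A+Cn^{-\beta\delta}\log n\log\Lambda+\mathcal E.$$
Initially $\mathsf A\le n^{-\beta}$, and $\int_0^1r\,dt\le\log\log\Lambda+C$. For large $C_3$, Gronwall's inequality yields
$$\mathbb E[1_{t<T}\mathsf A]\le(\log\Lambda)^C\big(n^{-\beta\delta}+1/\log n\big).$$
The time integral of the right side of (S17) therefore tends to zero in mean.

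By (S2), (S16) and Lemma 2, $q\le C\min(1/\delta,\log n)+C\mathsf A+\mathcal E$. The first constant depends only on the tree. This fixes $C_0$ and proves the first claim.

Since $\nu(\Upsilon(v\vartheta))=v^\kappa V_{\mu_a\star\mu_b}(v)$, (S17) gives (S14) after integration over $v$. The bound on logarithmic derivatives makes it pointwise. Finally,
$$\nu(\Upsilon(\vartheta);J^2b_i\le\Lambda)=\int_0^\Lambda V_{\mu_a}\,d\tilde\mu_b\le Cr\mathsf A+\mathcal E,$$
because $V(v)\le C\int_{v/2}^vV(v')\,dv'/v'$. This and its transpose give (S15). ∎

### E. Traces and singular values

The jump of $H$ is $E=\tau\sqrt{n\gamma}\,He_ie_j^TH$, and the normalization of $H$ adds a drift $-H/\delta$. Let $E_0$ be $E$ with $J$ in place of $\tau$. Then $\|E_0\|_2^2=\vartheta$.

Let $\mathcal M(\zeta,\zeta')$ be the compensated sum of ${\rm tr}\,E_0E_0'^*$ over all links up to $T$, including a final bad one.

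**Lemma 11.** *Whp, uniformly up to $T$ and before any bad link,*
$$Y(\zeta,\zeta')=-\zeta-\bar\zeta'+\mathcal M(\zeta,\zeta')+O(n^{-\beta}),\qquad P_k=\sum_{\rm links}\vartheta^k+o(1)\quad(k\ge2\text{ fixed}).$$

*Proof.* Let $\mathsf W={\rm tr}\,HH'^*$. Then $\nu({\rm tr}\,E_0E_0'^*)=\gamma\mathsf W^2$. The linear part of the jump has
$$\|\ell\|^2=\gamma\big(\|HH'^*H\|_2^2+\|H'H^*H'\|_2^2\big)\le C\gamma.$$
By (S9) and (S10),
$$d\mathsf W=(\gamma\mathsf W^2-2\mathsf W/\delta)\,dt+d\mathcal M+d\mathcal R,\qquad\mathbb E\sup|\mathcal R|\le n^{-\beta}.\tag{S18}$$
For $Y=\mathsf W-\delta/\delta_*$ the drift becomes $\gamma Y^2$, whose integral is $\tilde O(1/L)$. The initial value is $-\zeta-\bar\zeta'+O(n^{-\beta})$. This proves the first claim.

For $P_k$, expand ${\rm tr}((H+E)(H+E)^*)^k$ into words. The linear part has $\|\ell\|^2\le C\gamma$. In the other words, (S10) allows us to replace $E$ by $E_0$. Since $E_0$ has rank one, each trace factors over the gaps between cyclically consecutive insertions. There are three kinds of words.

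1. The word with all $2k$ letters replaced equals $\vartheta^k$.

2. Suppose two consecutive insertions are both $E_0$ or both $E_0^*$. The word then contains a factor of modulus $o=|J|\sqrt{n\gamma}\,|(\Theta^rH)_{ji}|$ with $r\ge1$, and $\nu(o^2)\le C\gamma$. It is a product of two such factors, or it is $O(o\vartheta)$. The total rate is $\tilde O(\gamma+\sqrt\gamma)$, whose integral tends to zero.

3. The other words alternate between $E_0$ and $E_0^*$. Put
$$\vartheta'=\frac{J^2}\delta\Big[(\Theta^2)_{jj}\,b_i+a_j\big((H^*H)^2\big)_{ii}\Big]\le2K\vartheta .$$
Words with at least four insertions are $O(\vartheta\vartheta')$. Words with two insertions are $O(\vartheta')$, and their total $\nu$-integral is
$$k\gamma\sum_{r=1}^kP_rP_{k+1-r}=2kP_k/\delta+\tilde O(\gamma).$$
The first term cancels the drift from the normalization.

We claim that $\int_0^T\nu(\vartheta'\min(\vartheta,1))\,dt\to0$ in probability. Consider the first half of $\vartheta'$. Links with $J^2b_i>\Lambda$ contribute at rate at most $P_2m_b\Lambda^{1-\kappa}/\delta$, which integrates to $o(1)$ for large $C_3$. The other links are covered by (S15). The second half is symmetric.

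The claim controls the words with at least four insertions, and the bracket of those with two. It remains to bound the part of their compensator that comes from bad links. For any $\eta\in(0,1)$,
$$\nu(\vartheta'1_{\rm bad})\le\eta^{-1}\nu(\vartheta'\min(\vartheta,1))+2K\eta\,\nu(\text{bad}).$$
Since $\mathbb E\int_0^T\nu(\text{bad})\,dt\le1$, this part vanishes too. ∎

We can now remove the stopping time.

- Burkholder's inequality gives $\mathbb E\sup|\mathcal M|^\kappa\le C(\log n)^{2C_1}$. So whp $Y$ does not cause the stop.
- A link with $|1-JG_{ji}|<1/\log n$ arrives with probability $O(\log\log n/\sqrt{\log n})$.
- By (S14) with $v=1/K$, and Lemma 2(c), the compensator of $\sum\min(\vartheta^2/K^2,1)$ is at most $CK^{-\kappa}+o(1)$. With Lemma 11, this bounds the probability of a stop caused by $\vartheta>K$ or by $P_2$.

Thus $\mathbb P(T<t_1)\le CK^{-\kappa}+o(1)$, with $C$ independent of $K$. From now on we let $K\to\infty$ slowly, so that $T=t_1$ whp.

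Let $\Pi_n=\int_0^T\nu(\vartheta\in\cdot)\,dt$ and $\Pi=B\theta^{-1-\kappa}d\theta$. By (S14) and Lemma 2(c), $\int\Upsilon(v\theta)\,d\Pi_n\to\int\Upsilon(v\theta)\,d\Pi$ in probability for every $v$. Uniqueness in the Lévy–Khintchine formula shows that $\min(\theta,\theta^2)\Pi_n$ converges weakly to $\min(\theta,\theta^2)\Pi$, with no mass escaping to $0$ or $\infty$.

The compensators are continuous in time and have a deterministic limit. The exponential martingale argument [17] then shows that the sums of jumps converge jointly to those of the Poisson process with intensity $\Pi$. By Lemma 11, at $t=t_1$ and $\zeta=0$,
$$(Y,P_2,P_3,\dots)\ \to\ \Big(\chi,\sum_k\theta_k^2,\sum_k\theta_k^3,\dots\Big)\quad\text{in law}.\tag{S19}$$

### F. Two spectral parameters

**Lemma 12.** *For fixed $\zeta,\zeta'$, the following hold whp.*

*(a) At $t_1$, $Y(\zeta,\zeta')=Y(0,0)-\zeta-\bar\zeta'+O(n^{-\beta})$.*

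*(b) $|\log|D_t||\le C\log n$ for $t\le t_1$, and $D_{t_1}(\zeta)/D_{t_1}(0)=1+O(n^{-\beta})$.*

*(c) At $t_1$, $\|H^TH'\|_2^2\lesssim\delta$.*

*Proof.* (a) Let $U=\|H(\zeta)-H(0)\|_2^2$. By Lemma 11, $U$ is a martingale with nonnegative jumps plus an error $O(n^{-\beta})$. Stop when the error exceeds this bound. Since $U\ge0$, the martingale stays above $-n^{-\beta}$. The maximal inequality for nonnegative martingales then gives $\sup U\le n^{-\beta/2}$ whp.

The row and column norms formed from $G(\zeta)-G(0)$, as $a$ and $b$ are from $G$, sum to $n^{1/\kappa}U/\delta$. Their empirical $\kappa$th moments are thus at most $(U/\delta)^\kappa$. Let $U$ now be the larger of its values for $\zeta$ and $\zeta'$. The jumps $x$ of $\mathcal M(\zeta,\zeta')-\mathcal M(0,0)$ satisfy $\nu(|x|^\kappa)\lesssim\min(1,U/\delta)^{\kappa/2}$. Burkholder's inequality proves (a).

(b) A link multiplies $D$ by $1-x$, where $x=JG_{ji}$. Between arrivals, $\log|D|$ has derivative $\nu({\rm Re}\,x)$. For good links,
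$$\big|\log|1-x|+{\rm Re}\,x\big|\le C|x|^2+1_{|x|>1/2}\log\log n .$$
We have $\int\nu(|x|^2)\,dt\le2\log n$ and $\nu(|x|>1/2)\le Cq$. By Cauchy–Schwarz, $\int\nu(|x|1_{\rm bad})\,dt$ has mean $O(\sqrt{\log n})$. So the drift and the bracket of $\log|D|$ are $O(\log n)$ whp.

A link multiplies $D'/D$ by exactly $1-\tau(G'-G)_{ji}$. While $|D'/D|\le2$, the argument for (S9) applies with $\|\ell\|^2\le4\gamma\|H'-H\|_2^2$. This proves (b).

(c) Put $Z=H^TH'$. Since $\bar H$ is the normalized resolvent at $\bar\lambda$, (S18) also holds for ${\rm tr}\,Z$. The function $s=(\lambda\lambda'-t)^{-1}$ is bounded, because $\lambda_{\rm b}\notin\mathbb R$. The difference $w={\rm tr}\,Z-s/\gamma$ starts at $o(1)$ and obeys
$$dw=(-2/\delta+2s+\gamma w)\,w\,dt+d\mathcal M+d\mathcal R .$$
While $|w|\le\sqrt L$, the propagator of this equation is bounded. Integration by parts gives $|w|\lesssim1+\sup|\mathcal M+\mathcal R|\lesssim1$. Thus whp $|\gamma\,{\rm tr}\,Z|\le C+\tilde O(\gamma)$ throughout, and we stop if this fails.

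The jump of $Z$ is
$$\tau\,G^Te_je_i^TZ+\tau'Ze_ie_j^TG'+E^TE' .$$
The contributions to the drift of $N=\|Z\|_2^2$ are as follows.

- The normalization gives $-4N/\delta$.
- By (S10), the square of each of the first two terms gives at most $(1/\delta+\tilde O(\varrho))N$.
- Their cross term has modulus $|\tau\tau'(ZG'^*)_{ij}(Z^*G^T)_{ij}|$ and gives $\tilde O(\gamma)N$.
- The linear part gives $\tilde O(\varrho)N$, by (S9).
- Since $\nu(E_0^TE_0')=\gamma\,({\rm tr}\,Z)\,Z$, pairing $E^TE'$ with $Z$ gives at most $2\gamma|{\rm tr}\,Z|N+\tilde O(\sqrt{N/\delta})$.
- The remaining terms give $\tilde O(1+\sqrt{N/\delta})$, because $\nu_g(\|E^TE'\|_2^2)\lesssim1$.

The drift is therefore at most $(-1/\delta+C+\tilde O(\varrho))N+\tilde O(1)$. Initially $N=o(1)$. Gronwall's inequality for $N/\delta$ proves (c). ∎

### G. Decay of the singular values

Let $Q(\zeta)=\sqrt{\delta/n}\,G=H/\sqrt L$, evaluated at $t_1$.

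**Lemma 13.** *For fixed $\zeta$, whp $\pi_k(Q)^{1/k}\le L^2k^{1/\kappa-1}$ for all $k\ge L$.*

*Proof.* Let $Q_0=\sqrt{\delta/n}\,G$ at the early time $t_0=1-1/\log n$. The diagonal entries of $Q_0Q_0^*$ are $a_j/n$. By (S16), Lemma 2(b) and the bound on logarithmic derivatives, whp $V_{\mu_a}(v)\ge\beta$ for $2\Lambda\le v\le n^{1/\kappa}$.

Use Hadamard's inequality and $x-\log(1+x)\ge\Upsilon(x)/2$. With $v=l\delta_*$ and $1\le l\le n$,
$$\pi_l(Q_0)\le\frac{l!}{l^l}\prod_j\Big(1+\frac{la_j}n\Big)\le3n\exp\Big(l(\bar a-1)-\tfrac12v^\kappa V_{\mu_a}(v)\Big)\le\exp\big(\tilde O(1)-\beta v^\kappa\big).$$
Apply (S3) to the centered increment between $t_0$ and $t_1$. Conditionally on the graph at time $t_0$,
$$\mathbb E\big[|D_{t_1}/D_{t_0}|^2\pi_k(Q)\big]\le\frac{(L\delta_*\log n)^k}{k!}\sum_ll^k\pi_l(Q_0)\le e^{\tilde O(1)}\big(CLk^{1/\kappa-1}\log n\big)^k.$$
Markov's inequality, a union bound over $k\ge L$, and Lemma 12(b) finish the proof. ∎

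## S5. PROOF OF THE MAIN RESULTS

### A. The theorem

Write $A_1-\tilde A_{t_1}=\sqrt{L\delta_*/n}\,X$. The matrix $X$ is independent of $Q$, and its entries satisfy the assumptions of Sec. S3 D. Moreover,
$$\det\big(1-A_1/\lambda(\zeta)\big)=D_{t_1}(\zeta)\,\det\big(1-Q(\zeta)X\big).\tag{S20}$$

On a fixed disk, the initial resolvent satisfies $t_1\|G\|_2^2/n<1$ for large $n$. Equation (S3) with $k=0,1$ then bounds the second moments of $D_{t_1}$ and $D_{t_1}Q$ by $n^C$. These functions are analytic, so their suprema are at most $n^C$ whp.

By Lemmas 1 and 12(b), $D_{t_1}(\zeta)/D_{t_1}(0)\to1$ locally uniformly in probability. Hence, on each fixed disk, whp $Q$ is analytic and polynomially bounded. By (S20), the rescaled eigenvalues of $A_1$ in the disk are the zeros of $\det(1-Q(\zeta)X)$.

We check the hypotheses of Proposition 6. At fixed points, (H1) is Lemma 12(a) and (H3) follows from Lemma 12(c). Hypothesis (H2) follows from (S8), since $\|e_j^TQ\|^2=a_j/n$ and $\|Qe_i\|^2=b_i/n$. Each is a bound on a norm of an analytic function, after conjugating $\zeta'$ in (H1). Lemma 1 makes them locally uniform.

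For (H4), note that $k^{-1}\log\pi_k(Q(\zeta))$ is subharmonic, since $\pi_k(Q)=k!\,\|\wedge^kQ\|_2^2$. By (H1) it is at most $\log2$. The bound of Lemma 13 holds for all $k\ge L$ simultaneously on a fraction $1-o(1)$ of any fixed circle. The Poisson integral gives
$$\pi_k(Q)^{1/k}\le2\min\big(1,L^2k^{1/\kappa-1}\big)^{1/2}$$
locally uniformly, for all $k$. Since $\sigma_k^{2k}\le\pi_k/k!$, (H4) follows.

By (S19) and Skorokhod's representation, we may assume along subsequences that, almost surely, these hypotheses hold and $Q(0)$ has type $(\chi,\theta)$. Here $\sum\theta_k=\infty$ because $\kappa>1$. Proposition 6, applied conditionally on $Q$, proves the theorem for $A_1$.

It remains to pass to the simple graph. Fix $t'<1$. By Lemma 2(b) and (S17), the times before $t'$ contribute $o(1)$ to (S14). Thus (S19), and hence the convergence of the eigenvalues, also holds conditionally on any event determined by time $t'$ whose probability is bounded below.

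Apply this to the event that no loop or repeated link has arrived by time $t'$. Such a link arrives after $t'$ with probability $O(1-t')$. Letting $t'\to1$ proves the theorem conditionally on the final graph being simple. That conditional law is the model (1) with link probability $c/(n+c)$, which is within total variation distance $O(n^{-1/2})$ of the model with probability $c/n$. ∎

### B. The corollary

Let $S_\ell$ be the variable (S6). Integrating the diagonal of (8) gives
$$\mathcal N(u)=\frac1{2\pi}\int_0^\infty\mathbb P(S_\ell>-2u\mid\theta)\,d\ell .$$
Given $\theta$, the centered variables $S_\ell-\mathbb ES_\ell$ have exponential tails, uniformly in $\ell$. Almost surely $\theta_k\sim(B/\kappa k)^{1/\kappa}$, so
$$\chi-\mathbb E[S_\ell\mid\theta]=\sum_k\frac{\ell\theta_k^2}{1+\ell\theta_k}\sim B\ell^{\kappa-1}\int_0^\infty\frac{x^{1-\kappa}}{1+x}\,dx=\frac{\pi B}{|\sin\pi\kappa|}\,\ell^{\kappa-1}.$$
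This proves (10).

Given $\theta$, the process is invariant under vertical translations. Its kernel is Hermitian, so the variance of a count is at most its mean. Thus $\mathcal N(u)$ can be recovered almost surely from one realization, by counting points in long rectangles. The growth exponent of $\mathcal N$ is $1/(\kappa-1)>1$, whereas it equals one for every shifted or dilated Ginibre edge process. ∎
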